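# Privacy for Unlinked Records Forces Quadratic Communication in Distributed Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $M$ clients, each holding $N$ i.i.d. records, wish to minimize a convex population loss in dimension $d$. We study the privacy requirement written down by Salgia, Pavlovic, Chi and Zhao (2025), in which every client may change one record at the same time. It protects a person who has a record at each client when these records cannot be linked. For constant $\varepsilon$ and sub-Gaussian gradient noise, we show that the optimal excess risk is $\tilde\Theta\big(\frac1{\sqrt{MN}}+\frac{\sqrt d}{\sqrt MN}+\frac1N\big)$. We attain this risk with $\tilde O(d^2)$ uploaded bits per client whenever $\min\{M,N\}\le d$. Our main result is that this cost cannot be reduced in general. At $M=N=d$, every private protocol with optimal risk, however interactive, must upload $\tilde\Omega(d^2)$ bits per client, which is the size of the local dataset. This holds already for Gaussian mean estimation, where $\tilde O(d)$ bits give the same accuracy without privacy or under ordinary record-level privacy.

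## 1 Introduction

We study $M$ clients who communicate through a server in order to minimize
$$\mathcal L(x)=\mathbb E_{z\sim\mathcal P}[\ell(x;z)]$$
over a convex body in $\mathbb R^d$. Each client holds $N$ samples from $\mathcal P$. Salgia et al. (2025) asked how accuracy, communication and differential privacy constrain one another in this problem. Their formulation has an unusual feature: two inputs are neighbors if *each* of the $M$ local datasets differs in at most one record, and the output must hide all $M$ changes together.

**Privacy.** This is the right requirement when a patient may have visited every hospital and the hospitals share no identifiers. Any choice of one record per client might then belong to a single person. However, the privacy proof of Salgia et al. treats one client at a time, and their privacy lower bound is borrowed from user-level privacy, where the grouping of records into people is known. What their definition itself costs appears not to have been asked.

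**Communication cost.** Adding the same typical-looking record at every client moves the average gradient by order $1/N$. Adding $M$ unrelated records moves it by only $1/(\sqrt MN)$. To calibrate its noise to the smaller quantity, an algorithm must notice when records at different clients point in a common direction. No client can see this alone. Privacy may therefore *create* a need for communication, and we ask how much.

### 1.1 Main results

For this summary, take $\varepsilon$, the noise level and the diameter to be constants.

- *The optimal rate.* The minimax excess risk is
$$\tilde\Theta\Big(\frac1{\sqrt{MN}}+\frac{\sqrt d}{\sqrt M\,N}+\frac1N\Big).$$
Calibrating noise to $M$ worst-case changes gives a privacy term $\sqrt d/N$. The optimal term is smaller by a factor $\sqrt{\min\{M,d\}}$, so it stops improving at $M=d$.
- *A quadratic lower bound caused by privacy.* Let $M=N=d$, so that the optimal risk is $\tilde\Theta(1/d)$. For $\beta\in(0,1]$, every private protocol that uploads $d^{2-\beta}$ bits per client has risk $\Omega(d^{-1+\beta/50})$. The hard instance is a linear loss with Gaussian data, and the number of rounds is unrestricted.
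- *A matching algorithm.* Our algorithm, **Customs**, attains the optimal rate for general nonsmooth convex population losses. It uploads $\tilde O(d^2)$ bits per client whenever $\min\{M,N\}\le d$.

### 1.2 Related work

**Private distributed optimization.** Lowy and Razaviyayn (2023) and Gao et al. (2024) determine the optimal risk when each client's messages protect one of its own records. Chen et al. (2020) show for locally private mean estimation that the stricter of the privacy and communication constraints determines the error. In our setting, each constraint is harmless alone and the two together are costly.

**People with many records.** User-level privacy assumes that each person's records are identified (Levy et al., 2021; Ghazi et al., 2023; Lowy, 2026). Liu et al. (2022) point out that a person may appear in several silos. Kato et al. (2023) give algorithms for that setting, assuming that record linkage has already been done.

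**Communication lower bounds.** Without privacy, distributed Gaussian mean estimation costs $\tilde\Theta(d)$ bits per client (Braverman et al., 2016). Salgia et al. state an $\Omega(d^2)$ bound for non-private convex optimization, but Section 3 explains why it does not hold as stated. Closest to us in spirit, Epasto et al. (2026) use a communication game to show that privacy forces large memory for counting distinct elements. Our proof is inspired by the links among communication, statistical queries and samplewise low-degree polynomials (Steinhardt et al., 2016; Brennan et al., 2021; see also Dudeja and Hsu, 2022). It also uses the tracing argument of Dwork et al. (2015).

**Algorithmic ingredients.** Noisy plane cutting followed by a line-search tournament appears in Sidford and Zhang (2023) and Marsden et al. (2025). Our screening condition is a form of resilience (Steinhardt et al., 2018). Our final test is propose-test-release (Dwork and Lei, 2009), in the deletion form of Ghazi et al. (2023). The new element is a screening rule that needs only polylogarithmically many bits per record per gradient query.

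**Notation.** We write $\gamma=\mathcal N(0,I_d)$, and $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\lesssim,\gtrsim$ hide such constants. Tildes hide powers of $\log(dMN/(\sigma\varepsilon\delta))$.

## 2 Problem Formulation

**Stochastic convex optimization.** The domain $\mathcal X$ is a convex body of diameter $R$. Client $m$ holds $D_m=(z_{m,1},\dots,z_{m,N})$, and all $n=MN$ records are i.i.d. from $\mathcal P$. We use the gradient model of Salgia et al.

**Assumption 1.** The function $\mathcal L$ is convex and $1$-Lipschitz. For each $x$, the stochastic gradient $\partial\ell(x;z)$ has a mean $g(x)\in\partial\mathcal L(x)$ with $\|g(x)\|\le1$. For a known $\sigma\in(0,1]$ and all $u\in\mathbb R^d$,
$$\mathbb E\exp\langle u,\partial\ell(x;z)-g(x)\rangle\le\exp\big(\sigma^2\|u\|^2/2d\big).$$

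The individual losses need not be convex.

**Accuracy.** For an algorithm with output $\hat x\in\mathcal X$, let $\mathsf{ER}$ be the supremum of $\mathbb E\mathcal L(\hat x)-\min_{\mathcal X}\mathcal L$ over admissible $\mathcal P$.

**Communication cost.** We use the blackboard model with shared randomness. The transcript and the randomness determine who writes the next bit and, at the end, the output. The cost $\mathsf{CC}$ is the worst-case total number of uploaded bits, divided by $M$.

**Differential privacy.** Inputs $D,D'$ are *neighbors* if, for every $m$, the datasets $D_m$ and $D'_m$ differ in at most one position. An algorithm is *$(\varepsilon,\delta)$-private* if
$$\Pr(\hat x(D)\in O)\le e^\varepsilon\Pr(\hat x(D')\in O)+\delta$$
for all neighbors and all events $O$. Only the output is constrained, so the server is trusted. Throughout, $\varepsilon\le1$ and $\delta\le1/2$.

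## 3 Lower Bound

**Theorem 1.** *Let $\mathcal X$ be a cube of diameter $R$, let $\ell(x;z)=-\sigma\langle z,x\rangle/\sqrt d$, and let $\mathcal P$ range over $\mathcal N(\theta,I_d)$ with $\|\theta\|\le\sqrt d$. Suppose that $d\ge C\log(2M)$ and $\delta\le\varepsilon(2Md)^{-C}$ for a large enough $C$. Then every $(\varepsilon,\delta)$-private algorithm satisfies*
$$\mathsf{ER}\gtrsim\sigma R\min\Big\{1,\ \frac1{\sqrt{MN}}+\frac{\sqrt d}{\sqrt MN\varepsilon}+\frac1{N\varepsilon\sqrt{\log(2Md)}}\Big\}.\tag{1}$$
*If $M\le d$, it also satisfies*
$$\mathsf{ER}\gtrsim\frac{\sigma R}{N}\,\min\Big\{N,\ d,\ \frac{Nd^2}{M\cdot\mathsf{CC}}\Big\}^{1/50}.\tag{2}$$

The proof is in Appendix A. An estimate of $\theta$ with expected error $\eta\sqrt d$ yields excess risk at most $\sigma R\eta$, so both bounds apply to Gaussian mean estimation.

**Privacy-communication trade-off.** Let $M=d$ and $d^{\Omega(1)}\le N\le d$. By (2), risk $\tilde O(\sigma R/N)$ requires $\mathsf{CC}=\tilde\Omega(Nd)$, which is as many bits as the raw data occupy. At $N=d$, the same risk is available non-privately by sending each local mean in $\tilde O(d)$ bits. Adding Gaussian noise to these means preserves the rate and gives ordinary record-level privacy at constant $\varepsilon$.

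**Comparison with Salgia et al.** Their Theorem 1, taken at $M=N=d$, $\sigma=1$ and without privacy, asserts that $\mathsf{ER}\gtrsim R\min\{d^{-1/2},\mathsf{CC}^{-1/2}\}$. A folklore protocol contradicts this. The clients run a single pass of projected SGD in turn, and each uploads its last and average iterates to inverse-polynomial precision. The risk is $O(R/d)$ and $\mathsf{CC}=O(d\log d)$.

Their Theorem 2 is also incompatible with (1) if their privacy definition is read literally. For $M=d^2$, $N=\tilde\Theta(d)$ and $\varepsilon=\tilde\Theta(d^{-1/2})$, it promises risk $\tilde O(R/d)$, whereas (1) gives $\tilde\Omega(R/\sqrt d)$. We use neither theorem. For $M\le d$ and constant $\varepsilon$, our results nevertheless recover both their rate and their worst-case cost of $d^2$ bits, with privacy as the cause of that cost.

**High-level proof idea.** At each client we plant one record that is weakly correlated with a hidden vector $v$. We shift the other records slightly along $-v$, so that the local mean carries no information about $v$. Without the planted records, an accurate output correlates with $-v$. By privacy, it must still do so when they are present.

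The work lies in showing that a short protocol cannot produce this correlation. Bounding the mutual information does not suffice, because uploading a single dataset already reveals a planted record, hidden among $N$ candidates. Instead, we truncate the likelihood ratio of the transcript to terms involving fewer than $r$ clients. These terms are harmless even with access to all the data. The communication budget is used only to bound the truncation error.

## 4 Algorithm

Sending every gradient at every query would let the server detect coherent groups of records, at a cost of $\tilde O(Nd^2)$ bits per client. We save a factor of $d$ by sending only a few random projections of each gradient. A group that stays coherent over many queries shows up in the accumulated projections. A group that is coherent only briefly consumes little of the privacy budget.

### 4.1 The plane cutting routine

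The routine makes $K$ queries $x_k$ and receives gradient estimates $\hat g_k$. It has a precision parameter $\omega$.

It first makes $\lceil3d\log(1/\omega)\rceil$ cuts, starting from $\mathcal X$. In each, it queries the centroid $x_k$ of the current body and keeps the part where $\langle\hat g_k,x-x_k\rangle\le0$.

It then runs a balanced knockout tournament among these centroids. A match between $x$ and $x'$ makes $\lceil\log_2(1/\omega)\rceil$ bisection steps on the segment $[x,x']$. Each step queries the midpoint. It keeps the half nearer $x'$ if $\langle\hat g_k,x'-x\rangle\le0$, and the other half otherwise. The endpoint of the final interval nearer $x$ advances.

The routine returns the winner. We pad with dummy queries so that there are exactly $K$.

### 4.2 The Customs algorithm

Index the records by $i\in[n]$. Let $g_{i,k}$ be $\partial\ell(x_k;z_i)$ with each coordinate clipped to $[-\Gamma^2,\Gamma^2]$ and rounded to a multiple of $\omega/\sqrt d$. Query $k$ uses two fresh matrices $\Xi_{2k-1},\Xi_{2k}\in\mathbb R^{\Gamma\times d}$ with independent uniform entries $\pm1/\sqrt\Gamma$.

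A *pairing* $\Pi$ is a set of at most $b$ disjoint ordered pairs of records. Its sketch at time $t$ is
$$y_t(\Pi)=\sum_{(i,i')\in\Pi}\Xi_t(g_{i,k}-g_{i',k}),\qquad k=\lceil t/2\rceil .$$
The pairing is *$\lambda$-suspicious at time $t$* if
$$\sum_{t'\le t}\|y_{t'}(\Pi)\|^2>\lambda^2\Lambda|\Pi|,\qquad\text{or}\qquad|\Pi|=1\ \text{ and }\ \max_{t'\le t}\|y_{t'}(\Pi)\|>\lambda Y .$$
Let $\mathrm{dist}_t$ be the smallest size of a set of records that meets every pairing that is $1$-suspicious at time $t$.

**Screening.** All records start out active. In screening round $t$, the clients upload $\Xi_tg_{i,\lceil t/2\rceil}$ for every record, active or not. While some pairing of active records is $2$-suspicious, the server deactivates all records of a smallest such pairing. Ties are broken in a fixed order.

> **Algorithm 1: Customs**
>
> 1. For $k=1,\dots,K$:
>    1. Obtain $x_k$ from the plane cutting routine, and run screening round $2k-1$.
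>    2. Each client uploads the sum of $g_{i,k}$ over its active records. Let $\mu_k$ be the average over all active records, or $0$ if there are none.
>    3. Give the routine $\hat g_k=\mu_k+\mathcal N(0,\tau^2I_d)$.
>    4. Run screening round $2k$.
> 2. Draw $Z\in[0,\kappa]$ with density proportional to $e^{-\varepsilon|z-\kappa/2|/2}$.
> 3. If $\mathrm{dist}_{2K}\le MZ$, output the routine's answer. Otherwise output a fixed point of $\mathcal X$.

### 4.3 Setting the parameters

Let $C_0$ be a sufficiently large universal constant.

- The basic parameters are $\Gamma=\lceil C_0\log(dMN/(\sigma\varepsilon\delta))\rceil$, $\omega=\sigma/(dn)$ and $K=d\Gamma^2$.
- The screening parameters are $\kappa=\lceil\Gamma/\varepsilon\rceil$, $b=25\kappa M$, $Y=\sigma\Gamma^2$ and $\Lambda=Y^2(K+b)$.
- The noise parameters are $\Delta=\Gamma\sqrt{\Lambda b}/n$ and $\tau=\Gamma\Delta/\varepsilon+Y/\sqrt n$.

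If $N>N_*:=\lceil100\Gamma(M+d)/\varepsilon^4\rceil$, each client first forms $N_*$ blocks of $q=\lfloor N/N_*\rfloor$ records. A block acts as one record whose gradient is the block average. We then keep $\Gamma$ and replace $(N,\sigma)$ by $(N_*,\sigma/\sqrt q)$ everywhere else.

### 4.4 Performance guarantees

**Theorem 2.** *If $N\ge50\kappa$, then Customs is $(\varepsilon,\delta)$-private. Under Assumption 1, it satisfies*
$$\mathsf{ER}=\tilde O\Big(\sigma R\Big[\frac1{\sqrt{MN}}+\frac{\sqrt d}{\sqrt MN\varepsilon^{3/2}}+\frac1{N\varepsilon^2}\Big]\Big),\qquad \mathsf{CC}=\tilde O\Big(d^2+d\min\Big\{N,\frac{M+d}{\varepsilon^4}\Big\}\Big).$$

The proof is in Appendix B.

**Optimality.** For constant $\varepsilon$, the risk matches (1) wherever both theorems apply. For $M\le d$, the cost is $\tilde O(d^2)$ regardless of $N$, and (2) shows that this is necessary at $M=N=d$. For linear losses the gradients do not depend on $x$, so the clients can simply upload them once. Hence, for $M=d$ and $d^{\Omega(1)}\le N\le d$, optimal accuracy for linear losses costs $\tilde\Theta(Nd)$ bits per client.

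## 5 Discussions and Future Work

When records cannot be linked, a sufficient statistic for estimation is no longer sufficient for private estimation. The clients must also supply evidence that their records are unrelated, and this evidence can be as large as the data.

Our results fix the worst-case cost of optimal accuracy for $M\le d$, but not the whole trade-off curve. The exponent $1/50$ is not optimized, and (2) improves on (1) only when $M$ is within a small power of $d$. The upper and lower bounds differ in their dependence on small $\varepsilon$. Finally, screening searches over exponentially many pairings, and we do not know whether the optimal rate is attainable in polynomial time.

## A Proof of Theorem 1

By scaling, take $\mathcal X=[-1/\sqrt d,1/\sqrt d]^d$, so that $\|\hat x\|\le1$. Call $\alpha\in(0,1/100]$ *attained* if $\mathsf{ER}\le\sigma\alpha/100$. It suffices to bound every attained $\alpha$ from below.

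Let $\alpha$ be attained, and draw $\theta\sim\mathcal N(0,\alpha^2I_d)$. The gap $\|\theta\|_1/\sqrt d-\langle\theta,\hat x\rangle$ is nonnegative. Its conditional mean is at most $\alpha\sqrt d/100$ when $\|\theta\|\le\sqrt d$, and the gap is at most $2\|\theta\|^2/\sqrt d$ otherwise. So its mean is at most $0.03\,\alpha\sqrt d$. Since $\mathbb E\|\theta\|_1=\sqrt{2/\pi}\,\alpha d$, we get
$$\mathbb E\langle\theta,\hat x\rangle\ge0.75\,\alpha\sqrt d,\qquad\mathbb E\langle\theta,\hat x\rangle_-\le0.03\,\alpha\sqrt d.\tag{3}$$

We use privacy in the following form. Suppose that $D,D'$ are neighbors almost surely, that $w\sim\gamma$ is jointly distributed with them, and that $0\le\psi(w,x)\le\|w\|$. Conditioning on $(w,D,D')$ gives
$$\mathbb E\psi(w,\hat x(D))\le e^\varepsilon\,\mathbb E\psi(w,\hat x(D'))+\delta\sqrt d.\tag{4}$$

### A.1 Proof of (1)

**The first term.** We have $\mathbb E\langle\theta,\hat x\rangle\le\mathbb E\|\mathbb E[\theta\mid D]\|\le\alpha^2\sqrt{nd}$. By (3), $\alpha\gtrsim1/\sqrt n$.

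**The second term.** Let $w_i=M^{-1/2}\sum_m(z_{m,i}-\theta)\sim\gamma$. Gaussian integration by parts in $\theta$ gives
$$\mathbb E\langle\theta,\hat x\rangle=\alpha^2\sqrt M\sum_{i\le N}\mathbb E\langle w_i,\hat x\rangle.$$
Resampling position $i$ at every client gives a neighbor whose output $\hat x'$ is independent of $w_i$. The positive and negative parts of $\langle w_i,\hat x'\rangle$ have the same mean, which is at most $1/2$. Applying (4) to each part gives $\mathbb E\langle w_i,\hat x\rangle\le\sinh\varepsilon+2\delta\sqrt d\le2\varepsilon$. By (3), $\alpha\gtrsim\sqrt d/(\sqrt MN\varepsilon)$.

**The third term.** Let $h=\min\{\alpha,1/(N\varepsilon\sqrt d)\}$, and write $\theta=\theta_0+hv$ with $v\sim\gamma$ independent of $\theta_0$. Couple $D$, record by record, with a sample $D_0$ from $\mathcal N(\theta_0,I_d)$. Each record then differs independently with probability at most $h\|v\|/2$.

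Let $\lambda$ be a large constant multiple of $\log(2Md)$, and let $k=\lceil\lambda/\varepsilon\rceil$. If $\|v\|\le\lambda\sqrt d/4$, each client expects at most $k/8$ differences. By Gaussian and Chernoff tail bounds, the event $\mathcal E$ that every client has at most $k$ differences fails with probability at most $1/d$.

Put $t=\sqrt{2\lambda+2}$. Since $D_0$ is independent of $v$, group privacy gives
$$\mathbb E\big[(\langle v,\hat x(D)\rangle-t)_+\mathbf 1_{\mathcal E}\big]\le e^{k\varepsilon}\big(e^{-t^2/2}+k\delta\sqrt d\big)\le2 .$$
The complement of $\mathcal E$ contributes at most $1$ by Cauchy–Schwarz, so $\mathbb E\langle v,\hat x\rangle\le t+3$. On the other hand, $\mathbb E[v\mid\theta]=h\theta/\alpha^2$, so (3) gives
$$\mathbb E\langle v,\hat x\rangle\ge0.75\min\{\sqrt d,\ 1/(\alpha N\varepsilon)\}.$$
The assumption on $d$ ensures that $0.75\sqrt d>t+3$. Hence $\alpha\gtrsim1/(N\varepsilon\sqrt\lambda)$. ∎

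### A.2 Constructing the planted instance

Let $s$ exceed a sufficiently large universal constant, assume $N,d\ge s^{50}$, and set $\rho=s/\sqrt d$. Define unit vectors
$$w_j=\frac{e_j-\mathbf 1/N}{\sqrt{1-1/N}}\in\mathbb R^N,\qquad\text{so that }\langle w_j,w_{j'}\rangle=-\frac1{N-1}\ \text{ for }j\ne j'.$$
There are $d$ clients. Client $m$ holds $G_m\in\mathbb R^{N\times d}$, and we write $y_{m,j}=G_m^\top w_j$.

Under $\mathbb P_0$, the matrices $G_m$ and a vector $v\in\mathbb R^d$ are independent standard Gaussians. Under $\mathbb P_1$, each client independently draws a uniform index $J_m$, and $y_{m,J_m}$ is redrawn from $\mathcal N(\rho v,(1-\rho^2)I_d)$. The component of $G_m$ orthogonal to $w_{J_m}$ is unchanged.

**Proposition 1.** *Let a deterministic protocol on $(G_1,\dots,G_d)$ use at most $T\le Nd^2/s^{50}$ bits in total and output a vector $\varphi$ with $\|\varphi\|\le1$. Then $\mathbb E_1\langle\varphi,v\rangle\le1$.*

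### A.3 Establishing the communication bound

We now deduce (2) from Proposition 1. By adding silent clients, we may assume that there are $d$ clients, with the total budget $T=M\cdot\mathsf{CC}$ unchanged. Let $s=\min\{N,d,Nd^2/T\}^{1/50}$. If $s$ is below the required constant, then (2) follows from (1). Otherwise, put
$$h=\frac{\rho}{\sqrt{N(N-1)}},\qquad\alpha=\frac{h\sqrt d}{100}\ge\frac s{100N},$$
and suppose for contradiction that $\alpha$ is attained.

Draw $(v,G)$ from $\mathbb P_1$. Independently, draw $\theta_1\sim\mathcal N(0,(\alpha^2-h^2)I_d)$ and $\xi_1,\dots,\xi_d\sim\gamma$. Set $\theta=\theta_1-hv\sim\mathcal N(0,\alpha^2I_d)$, and define $D'$ by
$$z'_{m,i}=\theta_1+(\text{row $i$ of }G_m)+h\xi_m .$$
Given $(\theta_1,v,J_m)$, the records with $i\ne J_m$ are jointly Gaussian. They have mean $\theta$ and cross-covariances $(\mathbf 1_{i=i'}-h^2+h^2)I_d$, so they are i.i.d. $\mathcal N(\theta,I_d)$. Replacing each record $J_m$ by a fresh draw from this law gives a neighbor $D$ that is an ordinary sample from $\mathcal N(\theta,I_d)$.

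Let $X=-\langle v,\hat x(D)\rangle$ and $X'=-\langle v,\hat x(D')\rangle$. We can write $-v=h\theta/\alpha^2+v^\perp$, where $v^\perp$ is centered, is independent of $(\theta,D)$, and has covariance at most $I_d$. By (3), $\mathbb EX\ge75$ and $\mathbb EX_-\le4$. By (4),
$$\mathbb EX'\ge\frac{75-1}{e}-(4e+1)>1 .$$
However, once we condition on $\theta_1$, the $\xi_m$ and the algorithm's randomness, Proposition 1 applies with $\varphi=-\hat x(D')$. It gives $\mathbb EX'\le1$, a contradiction. Thus $\mathsf{ER}>\sigma\alpha/100$, which proves (2). ∎

### A.4 Proof of Proposition 1

The density of $\mathcal N(\rho v,(1-\rho^2)I_d)$ relative to $\gamma$ is the Mehler kernel
$$\Phi_\rho(y,v)=(1-\rho^2)^{-d/2}\exp\frac{2\rho\langle y,v\rangle-\rho^2(\|y\|^2+\|v\|^2)}{2(1-\rho^2)}=\sum_\nu\rho^{|\nu|}\mathsf h_\nu(y)\mathsf h_\nu(v),$$
where the $\mathsf h_\nu$ are the orthonormal Hermite polynomials. Given $v$, the likelihood ratio of $G_m$ is $L_v(G_m)=\frac1N\sum_j\Phi_\rho(y_{m,j},v)$.

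The inputs that produce a transcript $\pi$ form a product set $\mathcal G_1\times\dots\times\mathcal G_d$. Under $\mathbb P_0$, the $G_m$ therefore remain independent given $\pi$. The likelihood ratio of $(\pi,v)$ is
$$W=\prod_m(1+a_m),\qquad a_m=\mathbb E_0[L_v(G_m)\mid\pi,v]-1\ge-1 .$$
Set $r=\lceil d/s^9\rceil$, write $a_S=\prod_{m\in S}a_m$, and define
$$W^{<r}=\sum_{|S|<r}a_S,\qquad\mathcal R=\sum_{|S|=r}|a_S|.$$

**Lemma 1.** $\mathbb E_0\mathcal R\le e^{-r}$.

We prove Lemma 1 in Appendix A.5.

**Step 1: Truncating the likelihood ratio.** For any ordering of the clients, grouping subsets by their first $r$ elements gives
$$W-W^{<r}=\sum_{|S|=r}a_S\prod_{m>\max S}(1+a_m).$$
Order the clients so that the nonnegative $a_m$ come first. If $S$ contains a negative $a_m$, the trailing product lies in $[0,1]$. Otherwise, the whole term is nonnegative. Hence $W-W^{<r}\ge-\mathcal R$.

Given $v$, both $W$ and $W^{<r}$ have mean $1$. It follows that
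$$\mathbb E_0\big[|W-W^{<r}|\,\big|\,v\big]\le2\,\mathbb E_0[\mathcal R\mid v].$$
Also, $\mathbb E_0[\mathcal R\mid v]\le\binom dr2^r\le e^{d/8}$ for every $v$. Splitting at $\|v\|=2\sqrt d$ gives
$$\mathbb E_0\big[\|v\|\,|W-W^{<r}|\big]\le4\sqrt d\,e^{-r}+2\sqrt d\,e^{d/8-d/4}\le\tfrac12 .\tag{5}$$

**Step 2: Bounding the low-order terms.** Each $a_S$ is the conditional expectation of $\prod_{m\in S}(L_v(G_m)-1)$. These products are orthogonal for distinct $S$. By Jensen's inequality,
$$\mathbb E_0\big\|\mathbb E_v[vW^{<r}]\big\|^2\le\sum_{1\le j<r}\binom djF_j(\rho^2),\qquad F_j(t)=\mathbb E\big[\langle v,v'\rangle\chi_t^j\big].$$
Here $v,v'\sim\gamma$ are independent, and
$$\chi_t=\tfrac1N\big(\Phi_t(v,v')-1\big)+\big(1-\tfrac1N\big)\big(\Phi_{-t/(N-1)}(v,v')-1\big),$$
so that $\chi_{\rho^2}$ is the covariance of $L_v$ and $L_{v'}$.

Let $t$ be complex with $|t|\le1/\sqrt{jd}$. Then
$$|\Phi_t|\le\exp\big(C|t|^2(d+\|v\|^2+\|v'\|^2)+2|t|\,|\langle v,v'\rangle|\big).$$
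Using $\mathbb Ee^{\lambda\langle v,v'\rangle}=(1-\lambda^2)^{-d/2}$ and Cauchy–Schwarz, we get $\|\Phi_t\|_{L^{2j}}\le C$. The Schwarz lemma in $L^{2j}$ then gives $\|\Phi_{-t/(N-1)}-1\|_{L^{2j}}\le C/N$. So $F_j$ is analytic on this disc and is bounded there by $\sqrt d\,(C/N)^j$.

The linear terms in $\chi_t$ cancel, and the substitution $v'\mapsto-v'$ shows that $F_j$ is odd. Thus $F_j$ vanishes to order at least $2j+1$ at the origin. By the Schwarz lemma again,
$$\sum_{1\le j<r}\binom dj|F_j(\rho^2)|\le\sum_{j\ge1}\Big(\frac{ed}j\Big)^j\sqrt d\,\Big(\frac CN\Big)^j\Big(s^2\sqrt{\frac jd}\Big)^{2j+1}=s^2\sum_{j\ge1}\sqrt j\,\Big(\frac{Ces^4}N\Big)^j\le\frac14 .$$

Since $\varphi$ depends only on $\pi$, we get $\mathbb E_0[\langle\varphi,v\rangle W^{<r}]\le1/2$. Adding (5) proves the proposition. ∎

### A.5 Proof of Lemma 1

All expectations below are under $\mathbb P_0$. Let $\mu_m$ be the law of $y_{m,J}$ given $\pi$, where $J$ is uniform. Let $\mathcal H_m$ be the set on which $d\mu_m/d\gamma>e^r$, so that $\gamma(\mathcal H_m)\le e^{-r}$. Split $\mu_m=\mu_m^{\rm h}+\mu_m^{\rm l}$ into its restrictions to $\mathcal H_m$ and to the complement. Put $f_m=\mu_m(\mathcal H_m)$ and $\bar f=\frac1d\sum_mf_m$.

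**Step 1: Few records are revealed.** We use the Gaussian Hölder inequality (Chen et al., 2015, Theorem 1). If standard Gaussian vectors $y_j$ are jointly Gaussian with joint covariance at most $2I$, then $\mathbb E\prod_j\psi_j(y_j)\le\prod_j(\mathbb E\psi_j(y_j)^2)^{1/2}$ for all $\psi_j\ge0$.

This applies to $(y_{m,j})_j$, because the Gram matrix of the $w_j$ has norm $N/(N-1)$. Fix $\pi$, and let $p_m=\mathbb P_0(G_m\in\mathcal G_m)$. By Jensen's inequality,
$$p_m\,e^{rNf_m/2}\le\mathbb E\exp\Big(\frac r2\sum_j\mathbf 1\{y_{m,j}\in\mathcal H_m\}\Big)\le2^{N/2}.$$
Since $\prod_mp_m=\mathbb P_0(\pi)$, we obtain
$$\bar f\le\frac1r\Big(1+\frac{2\log(1/\mathbb P_0(\pi))}{Nd}\Big).$$
The transcripts with $\mathbb P_0(\pi)<2^{-T}e^{-d}$ have total mass at most $e^{-d}$. All the others have $\bar f\le4s^{-41}$. Therefore
$$\mathbb E(\bar f+1/N)^k\le2(5s^{-41})^k\qquad\text{for }k\le r.\tag{6}$$

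**Step 2: Decomposing $a_m$.** Write $\Phi_\rho=\Phi^\le+\Phi^>$, where $\Phi^\le$ contains the terms with $|\nu|\le9$. Then $a_m=H_m+A_m+B_m$, where
$$H_m=\int\Phi_\rho\,d\mu_m^{\rm h},\qquad A_m=\int\Phi^>d\mu_m^{\rm l},\qquad B_m=\int(\Phi^\le-1)\,d\mu_m-\int\Phi^\le d\mu_m^{\rm h}.$$
Note that $0\le H_m\le1+a_m$. By Cauchy–Schwarz, $B_m^2\le2(f_m+1/N)U_m$, where
$$U_m=\mathbb E\Big[\frac1N\Big(\sum_j\big(\Phi^\le(y_{m,j},v)-1\big)\Big)^2+\frac1N\sum_j\Phi^\le(y_{m,j},v)^2\ \Big|\ \pi,v\Big].$$
The Hermite expansion gives
$$\mathbb E[U_m\mid v]\le3\sum_{|\nu|\le9}\rho^{2|\nu|}\mathsf h_\nu(v)^2\le3s^{18}\Phi_{1/d}(v,v)\le6s^{18}e^{\|v\|^2/d}.$$
Let $S_1,S_3$ be disjoint sets of at most $r$ clients. The $G_m$ are independent both before and after conditioning on $\pi$, so for fixed $v$ the following expectation factorizes over clients. Integrating over $v$ then gives
$$\mathbb E\Big[\prod_{S_1}(1+a_m)\prod_{S_3}U_m\Big]\le(Cs^{18})^{|S_3|}.\tag{7}$$

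**Step 3: The high-degree part.** We claim that for disjoint $S_1,S_2$ with $|S_1|+|S_2|\le r$,
$$\mathbb E_v\Big[\prod_{S_1}H_m\prod_{S_2}A_m^2\Big]\le C^rs^{-20|S_2|}\prod_{S_1}f_m+\eta(\pi),\qquad\text{where }\eta\ge0\text{ and }\mathbb E\eta\le s^{-41r}.\tag{8}$$
The claim is proved at the end of this section.

**Step 4: Putting it together.** Choose a uniformly random ordered tuple of $r$ distinct clients. Expand the product of $H_m+|A_m|+|B_m|$ over the tuple into $3^r$ terms. In a given term, let $S_1,S_2,S_3$ be the clients that contribute $H$, $|A|$ and $|B|$ respectively. By Cauchy–Schwarz, the expectation of this term is at most
$$\Big(\mathbb E\prod_{S_1}H_m\prod_{S_2}A_m^2\prod_{S_3}2(f_m+1/N)\Big)^{1/2}\Big(\mathbb E\prod_{S_1}(1+a_m)\prod_{S_3}U_m\Big)^{1/2}.$$
By Maclaurin's inequality, the average of $\prod(f_m+1/N)$ over $k$ random distinct clients is at most $(\bar f+1/N)^k$. So (6), (7) and (8) bound the term by
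$$C^r\,s^{-20.5|S_1|-10|S_2|-11.5|S_3|}\le(Cs^{-10})^r .$$
Hence $\mathbb E\mathcal R\le\binom dr(3Cs^{-10})^r\le(3eC/s)^r\le e^{-r}$.

**Proving the claim (8).** Cauchy's formula gives
$$\Phi^>=\frac1{2\pi i}\oint_{|\zeta|=s}\frac{\Phi_{\zeta\rho}}{\zeta^{10}(\zeta-1)}\,d\zeta,$$
and the measure in this integral has total variation at most $2s^{-10}$. The left side of (8) is therefore an integral over $k\le2r$ points. There is one point from $\mu_m^{\rm h}$ for each $m\in S_1$, and there are two from $\mu_m^{\rm l}$ for each $m\in S_2$. The integrand has modulus at most
$$(2s^{-10})^{2|S_2|}\sup_{|\rho_i|\le s\rho}\Big|\mathbb E_v\prod_{i\le k}\Phi_{\rho_i}(y_i,v)\Big|.$$

Write the Gram matrix of the points as $dI+E$. Let $Q$ have zero diagonal and off-diagonal entries $\rho_i\rho_j$. Its nuclear norm satisfies $\|Q\|_*\le4rs^4/d\le8s^{-5}$. We have
$$\mathbb E_v\prod_i\Phi_{\rho_i}(y_i,v)=\det(I+Q)^{-d/2}\exp\Big(-\tfrac12\operatorname{tr}\big[((I+Q)^{-1}-I)(dI+E)\big]\Big).$$
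Indeed, for real $\rho_i$ both sides are the density of $\mathcal N(0,(I+Q)\otimes I_d)$ relative to the standard Gaussian. The complex case follows by analytic continuation.

In the logarithm of the right side, the terms proportional to $d$ start at order $Q^2$. So its modulus is at most
$$\exp\big(Cd\|Q\|_*^2+C\|Q\|_*\|E\|\big)\le\exp\big(Cr(1+s^4\|E\|/d)\big).\tag{9}$$
The region $\|E\|\le d/s^4$ gives the first term of (8). Let $\eta(\pi)$ be the integral of the bound (9) over the remaining region.

Let $\mathfrak m$ be the joint sub-probability measure of $\pi$ and the points. We show below that
$$\int e^{\lambda\|E\|}\,d\mathfrak m\le\exp(Cr+C\lambda^2d)\qquad\text{for }0<\lambda\le c.\tag{10}$$
Take $\lambda=c_1/s^4$ for a small constant $c_1$. For large $s$, the coefficient of $\|E\|$ in (9) is at most $\lambda/2$. Then (10) gives
$$\mathbb E\eta\le\exp\Big(Cr+C\lambda^2d-\frac{\lambda d}{2s^4}\Big)\le\exp(Cr-csr)\le s^{-41r},$$
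as required.

To prove (10), let the rows of $Y_1$ be the first points $y_m$ of the clients, and let the rows of $Y_2$ be the second points $y'_m$. Let $O$ be $Y_1Y_2^\top$ with its same-client entries set to zero. Then
$$\|E\|\le\|Y_1Y_1^\top-dI\|+\|Y_2Y_2^\top-dI\|+\|O\|+\max_{m\in S_2}|\langle y_m,y_m'\rangle|.$$
It suffices to prove a bound of the form (10) for each of these four terms.

- *The first two terms.* Enlarge each restricted measure to $\mu_m$. After averaging over $\pi$, any fixed selection of one point per client is an i.i.d. sample from $\gamma$. For a standard Gaussian matrix $Y_0$ with at most $r$ rows, a $1/4$-net and the chi-square moment generating function give $\mathbb Ee^{\lambda\|Y_0Y_0^\top-dI\|}\le2\cdot9^re^{C\lambda^2d}$.
- *The third term.* For a uniformly random set $I$ of clients, $O=4\,\mathbb E_I[O_{I\times I^c}]$. The block $O_{I\times I^c}$ uses only one point per client, so it is a submatrix of a matrix $Y_0Y_0^\top-dI$ as above. Jensen's inequality finishes this case.
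- *The last term.* Both points have density at most $e^r$ relative to $\gamma$. The integral is therefore at most $2r\,e^{2r}(1-\lambda^2)^{-d/2}$.

This proves (10), and with it the claim (8) and Lemma 1. ∎

## B Proof of Theorem 2

We analyze the algorithm without blocking and treat blocking at the end. We use the Johnson–Lindenstrauss (JL) bound for sign matrices (Achlioptas, 2003): for a fixed $u$,
$$\|u\|/2\le\|\Xi_tu\|\le2\|u\|$$
except with probability $2e^{-c\Gamma}$. The constants $C$ below do not depend on $C_0$.

**Communication cost.** In each query, a client sends $2N\Gamma+d$ numbers. Each lies on a known grid and takes $O(\Gamma)$ bits. Hence $\mathsf{CC}=\tilde O(d^2+Nd)$.

**Privacy.** A *history* is a realization of all the $\Xi_t$ and $\hat g_k$, and it determines the queries. Given a history, the active sets, the means $\mu_k$ and the values $\mathrm{dist}_t$ are deterministic functions of the input. We may therefore evaluate them on two neighbors $D,D'$ along the same history.

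**Lemma 2.** *At most $8\,\mathrm{dist}_t$ records are deactivated by time $t$.*

*Proof.* Let $X$ be a set that attains $\mathrm{dist}_t$, and let $\Pi$ be a deactivated pairing. Let $\Pi_X$ consist of the pairs of $\Pi$ that meet $X$. If $|\Pi|=1$, then $\Pi_X=\Pi$.

Suppose that $\Pi_X\ne\Pi$. At the time of deactivation, $\Pi_X$ is not $2$-suspicious, by the minimality of $\Pi$. Also, $\Pi\setminus\Pi_X$ avoids $X$, so it is not $1$-suspicious. The triangle inequality gives
$$2\sqrt{|\Pi|}<2\sqrt{|\Pi_X|}+\sqrt{|\Pi|}.$$
In every case $|\Pi_X|\ge|\Pi|/4$, so at least an eighth of the records of $\Pi$ lie in $X$. The deactivated pairings are disjoint, and the lemma follows. ∎

Put $\Delta_k=\mu_k(D)-\mu_k(D')$. Let $\mathcal J$ be the event that the JL bound holds:

- for every $\Xi_t$ and every difference $g_{i,k}-g_{i',k}$ at the corresponding query, under both inputs;
- for every $\Xi_{2k}$ and the vector $\Delta_k$.

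Each of these vectors is determined before its matrix is drawn. This is the reason for using two matrices per query. A union bound gives $\Pr(\mathcal J^c)\le\delta/4$.

**Lemma 3.** *On $\mathcal J$, if $\mathrm{dist}_{2k}(D)\le\kappa M$, then $\sum_{j\le k}\|\Delta_j\|^2\le\Delta^2$.*

*Proof.* Adding the changed records to a hitting set shows that $|\mathrm{dist}_t(D)-\mathrm{dist}_t(D')|\le M$. Let $S$ consist of the changed records and of all records deactivated by time $2k$ under either input. By Lemma 2,
$$|S|\le(16\kappa+9)M\le b\le n/2.$$
Let $c_j$ be the average of $g_{i,j}$ over $i\notin S$, which is the same under both inputs. Fix one of the inputs, and let $\mathcal A_j$ be its active set after round $2j-1$. Then
$$\mu_j-c_j=\frac1{|\mathcal A_j|}\sum_{i\in S\cap\mathcal A_j}(g_{i,j}-c_j),\qquad|\mathcal A_j|\ge n/2 .$$

Order $S$ by decreasing deactivation time. Each $S\cap\mathcal A_j$ is then a prefix of $S$. So it is a disjoint union of at most $L=1+\log_2b$ dyadic intervals of this order.

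Fix a dyadic interval $B\subseteq\mathcal A_1$, and let $j_B$ be the last $j\le k$ with $B\subseteq\mathcal A_j$. Pair the records of $B$ with distinct records outside $S$ to form a pairing $\Pi$. All these records survive round $2j_B-1$, which has two consequences:

- $\sum_{t<2j_B}\|y_t(\Pi)\|^2\le4\Lambda|B|$.
- Each pair has a sketch of norm at most $2Y$ in round $2j_B-1$. On $\mathcal J$, its sketch in round $2j_B$ therefore has norm at most $8Y$.

The second consequence gives $\|y_{2j_B}(\Pi)\|^2\le64Y^2|B|^2\le64\Lambda|B|$. Averaging over the choice of partners and using convexity, we get
$$\sum_{j\le j_B}\Big\|\Xi_{2j}\sum_{i\in B}(g_{i,j}-c_j)\Big\|^2\le68\Lambda|B|.$$
The dyadic intervals have total size at most $Lb$. By Cauchy–Schwarz,
$$\sum_{j\le k}\|\Xi_{2j}(\mu_j-c_j)\|^2\le\frac{272L^2\Lambda b}{n^2}.$$
Apply this to both inputs, and use $\|\Delta_j\|\le2\|\Xi_{2j}\Delta_j\|$. This gives $\sum_{j\le k}\|\Delta_j\|^2\le CL^2\Lambda b/n^2\le\Delta^2$. ∎

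Let $P$ and $P'$ be the laws of the history under $D$ and $D'$. Let $k_*$ be the first $k$ with $\sum_{j\le k}\|\Delta_j\|^2>\Delta^2$. Whether $k_*=k$ is known before $\hat g_k$ is drawn. Define a hybrid law $\tilde P$ that centers $\hat g_k$ at $\mu_k(D)$ for $k<k_*$ and at $\mu_k(D')$ for $k\ge k_*$. Let $F_D$ denote lines 2 and 3 of Algorithm 1, applied to a history with input $D$. We make three comparisons.

1. Couple $P$ and $\tilde P$ through the same matrices and noise. They agree unless $k_*\le K$. In that case they still share the value $\mathrm{dist}_{2k_*}(D)$, which exceeds $\kappa M$ on $\mathcal J$ by Lemma 3. Since $\mathrm{dist}_t$ is nondecreasing in $t$, the map $F_D$ returns the fixed point in both runs. So the two output laws are within $\delta/4$ in total variation.
2. Under $\tilde P$, the log-likelihood ratio $\log(d\tilde P/dP')$ is a martingale plus a drift of at most $\Delta^2/2\tau^2$. The martingale has conditionally Gaussian increments, with total conditional variance at most $\Delta^2/\tau^2\le\varepsilon^2/\Gamma^2$. The log-likelihood ratio therefore exceeds $\varepsilon/2$ with probability at most $e^{-\Gamma^2/32}\le\delta/4$.
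3. For a fixed history, $\mathrm{dist}_{2K}/M$ differs by at most $1$ between $D$ and $D'$. Such a shift changes the density of $Z$ by a factor of at most $e^{\varepsilon/2}$, outside an end interval of mass at most $\delta/4$.

Combining them, for every event $O$,
$$P(F_D\in O)\le e^{\varepsilon/2}P'(F_D\in O)+\delta/2\le e^\varepsilon P'(F_{D'}\in O)+\delta .$$

**Accuracy.** Consider the *unscreened run*, in which $\mu_k$ averages over all records. We show that with high probability it coincides with the real run and is accurate.

**Step 1: Reusing the data.** Write $e_i=\partial\ell(x;z_i)-g(x)$. Call $x$ *typical* if:

- for every $j$, each signed sum of $j$ distinct vectors $e_i$ has squared norm at most $C\sigma^2j(K+j\Gamma)/d$;
- $\|\frac1n\sum_ie_i\|\le C\sigma\Gamma/\sqrt n$.

Use Assumption 1, a $1/2$-net of size $5^d$, and a union bound over the at most $(2n)^j$ signed sums of each size $j$. It follows that a fixed $x$ is atypical with probability at most $e^{-10K}$. At a typical point no clipping occurs, and the average of the rounded gradients is within $\tau$ of $g(x)$.

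Define a *reference run* that centers $\hat g_k$ at $g(x_k)$. Its queries are independent of the data, so one of them is atypical with probability at most $Ke^{-10K}$. Define also a *guarded run* that uses the empirical average at typical queries and $g(x_k)$ at the others. Its likelihood ratio with respect to the reference run has second moment at most $e^K$.

By Cauchy–Schwarz, the guarded run makes an atypical query with probability at most $(Ke^{-9K})^{1/2}\le\omega$. It agrees with the unscreened run up to the first such query. So all queries of the unscreened run are typical with probability at least $1-\omega$.

**Step 2: No pairing is suspicious.** Condition on the data and on typical queries. In the unscreened run, the matrices $\Xi_t$ are independent of both. For $j\le b$ and a unit vector $u=(u_t)\in\mathbb R^{2K\Gamma}$, put
$$F=\max_{|\Pi|=j}\sum_t\langle u_t,y_t(\Pi)\rangle .$$
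Each single pair contributes a sub-Gaussian variable with variance proxy $C\sigma^2\Gamma$. There are at most $n^2$ pairs, so $\mathbb EF\le Cj\sigma\Gamma$.

As a function of the random signs, $F$ is convex. By typicality, its Lipschitz constant $L_F$ satisfies $L_F^2\le C\sigma^2j(K+j\Gamma)/(d\Gamma)$. Convex concentration for independent signs gives $\Pr(F\ge\mathbb EF+\zeta)\le e^{-\zeta^2/8L_F^2}$ for all $\zeta>0$ (Boucheron et al., 2013, Theorem 6.10).

Take $\zeta^2=80K\Gamma L_F^2$, and apply a union bound over $j$ and a $1/2$-net of $5^{2K\Gamma}$ vectors $u$. With probability at least $1-\omega$, every pairing satisfies
$$\sum_t\|y_t(\Pi)\|^2\le C\sigma^2\Gamma^3|\Pi|\,(K+|\Pi|)\le\Lambda|\Pi|.$$
By the JL bound, with probability at least $1-\omega$ all single pairs also satisfy $\|y_t\|\le C\sigma\Gamma\le Y$. On these events nothing is deactivated and $\mathrm{dist}_{2K}=0$. The real run then returns the answer of the unscreened run.

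**Step 3: The routine finds a good point.** Let $x^\star$ be a minimizer, and set $\beta=R\tau\Gamma$. The routine's analysis uses $\hat g_k$ along one direction, namely $x_k-x^\star$ during a cut or $x'-x$ during a match. This direction is fixed before the noise is drawn. By Step 1 and Gaussian tail bounds, with probability $1-O(\omega)$ every query has error at most $\beta$ along its direction and satisfies $\omega R\|\hat g_k\|\le2\beta$.

Each cut through a centroid keeps at most a $1-1/e$ fraction of the volume (Grünbaum, 1960). The final body thus has volume below $\omega^d\operatorname{vol}(\mathcal X)$. Hence some cut $k$ removes a point $y$ of $x^\star+\omega(\mathcal X-x^\star)$. For that cut,
$$\mathcal L(x_k)-\mathcal L(x^\star)\le\langle\hat g_k,x_k-x^\star\rangle+\beta\le\langle\hat g_k,y-x^\star\rangle+\beta\le3\beta .$$

Now consider a match. By convexity, the loss at any discarded point of the segment is at least the loss at the nearest endpoint of the final interval, minus $\beta$. The final interval has length at most $\omega R\le\beta$. So the advancing point is within $2\beta$ of the minimum on the segment. The tournament has depth at most $\Gamma$, and its winner has excess risk $O(\beta\Gamma)$.

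**Step 4: Putting it together.** The failure events have total probability $O(\omega)$, and the excess risk is always at most $R$. Therefore
$$\mathsf{ER}=O(R\tau\Gamma^2)=\tilde O\Big(\frac{\sigma R}{\sqrt n}+\frac{\sigma R\sqrt{\kappa M(d+\kappa M)}}{n\varepsilon}\Big),$$
which is the stated bound.

Finally, suppose that $N>N_*$. Blocking maps neighbors to neighbors, and the blocks satisfy Assumption 1 with noise level $\sigma/\sqrt q\le\sigma\sqrt{2N_*/N}$. With $N_*\ge50\kappa$ records per client, the term $1/\sqrt{MN_*}$ dominates the other two terms of the bound. The risk is therefore $\tilde O(\sigma R/\sqrt{MN})$, and the cost is $\tilde O(d^2+dN_*)$. ∎
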